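# ORDER-PRESERVING CONTEXT MODULATION OF TWO NEURONS IS AS HARD AS UNIQUE WITNESS SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many partially monotonic networks let an unrestricted context encoder set the parameters of operations that preserve order in the constrained features. Known lower bounds for these networks use responses that are already complicated in a single context. This paper shows that conditioning can be the entire difficulty. For every polynomial-time verifiable search problem with at most one solution per instance, we construct a score with binary context that a polynomial-size ReLU network computes exactly. In every context, its response has at most two hidden units, with nonnegative weights. Yet approximating it by an order-preserving network of bounded arity, with the encoder and numerical precision counted in its size, is polynomially equivalent to solving the search problem. Consequently, all efficiently constructible scores of this form have polynomial-size approximations if and only if $\mathsf{UP}\subseteq\mathsf{P/poly}$, which would give small circuits for factoring. If injective one-way functions secure against circuits exist, every such polynomial-size model has accuracy at most $1/2+o(1)$ on a samplable task that the ReLU network solves without error.

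## 1 INTRODUCTION

Predictors used in lending, medicine, and engineering are often required to respect a known direction of influence. Usually the requirement concerns only some features $\mathbf x$. The other features $\mathbf u$ form a context that determines which monotonic response applies.

A standard design separates these roles. The context passes through an arbitrary encoder, and every operation applied to $\mathbf x$ preserves order. Context-Conditioned Monotonic Response Surface Networks (CMRSN) make this principle explicit by letting context modulate only quantities that cannot break monotonicity (Anonymous, 2026). That work proves universal approximation with unlimited capacity. It leaves open the cost of conditioning. If a score is easy to compute, and each of its responses is a small monotonic network, does it have a small model of this kind?

Consider a risk score that rises when the total number of warning signs is large, or when all signs on a context-specific list are present. Each response needs two hidden units. An unconstrained network can use the observed signs to work out which list applies, whereas a context encoder never sees them. It does not follow that the encoder must find the list. On binary inputs with a fixed number of ones, monotonic circuits can simulate arbitrary circuits (Berkowitz, 1982), so a deep model might recognize the list without knowing it.

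We construct scores for which this is impossible. Any order-preserving model that predicts them noticeably better than chance can be converted into a procedure that computes the list from the context alone. The list can encode, for example, the prime factors of an integer contained in the context.

The paper makes three contributions, all for models of bounded arity whose size includes the encoder and the precision:

- Conditioning a two-unit response is polynomially equivalent to unique witness search. This gives an exact characterization in terms of $\mathsf{UP}$ and $\mathsf{P/poly}$.
- Assuming injective one-way functions secure against circuits, polynomial-size models perform at chance on a pattern-detection task. Subexponential security gives a size bound of $\exp(d^{\Omega(1)})$ in the number $d$ of constrained features.
- An unconditional algorithm extracts from any order-preserving network a list of short patterns that accounts for all of its high-scoring binary inputs.

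## 2 RELATED WORK

**Partially monotonic architectures.** Order-preserving pathways underlie min–max networks, sign-constrained networks, and lattice models (Sill, 1997; Daniels & Velikova, 2010; Runje & Shankaranarayana, 2023; Yanagisawa et al., 2022). Mikulincer & Reichman (2022) show that nonnegative-weight threshold networks can need size $\exp(d^{\Omega(1)})$ for monotonic functions that are easy for unconstrained networks. Their target is hard without any context. Here every response has size $O(d)$, so no lower bound obtained by fixing the context can apply.

**Monotone circuits and sunflowers.** Algorithm 1 is a constructive, real-valued form of the approximation method of Razborov (1985). Lower bounds for real-valued gates are due to Pudlák (1997) and Haken & Cook (1999). We use the robust sunflowers of Rossman (2014) and the spread argument of Alweiss et al. (2021). Comparing sparse inputs of limited independence with denser random inputs follows Harnik & Raz (2000) and Cavalar et al. (2022); see Cavalar et al. (2026a) for recent developments. Those works show that small circuits do not exist. In our setting they exist, and the method shows that producing them reveals a witness.

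**Hardness of finding representations.** Cavalar et al. (2026b) prove conditional hardness of learning monotone circuits and approximating their size. Our responses have known size, and one example of minimum weight identifies each of them. Arteche et al. (2025) extract satisfying assignments from certain resolution refutations, another use of a lower-bound argument as an algorithm. Hiding the graph of a polynomial among random points is the idea of the fuzzy vault (Juels & Sudan, 2006).

## 3 METHOD

### 3.1 Problem setup

Let $\mathbf x\in[0,1]^d$ and let $\mathbf u$ be a binary vector. The *response* of a score $f$ in context $\mathbf u$ is $f(\cdot,\mathbf u)$. Sets of features are identified with their indicator vectors. A *$p$-random set* contains each feature independently with probability $p$. Write $(y)_+=\max\{y,0\}$.

**Safely modulated models.** A *safely modulated model* $g$ of size $S$ and arity $a\ge2$ is a sequence of at most $S$ nodes, the last being the output. Values are fixed-point numbers of at most $S$ bits. The first $d$ nodes hold the coordinates of $\mathbf x$, rounded down, with $0$ and $1$ represented exactly. Every other node $j$ applies a gate $\gamma_j(\cdot\,;\mathbf u)$ to at most $a$ earlier nodes. Two conditions are imposed:

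1. For every $\mathbf u$, the gate is nondecreasing in each argument.
2. A Boolean circuit of size at most $S$ computes the gate from its arguments and $\mathbf u$.

These Boolean circuits are unrestricted and contain the context encoder. Context may therefore alter weights, shifts, scales, expert gates, and the activations themselves, at any depth. Appendix A.1 shows that arity three covers CMRSN, including its Bernstein block, under mild numerical bounds.

**Two-unit responses.** For an integer $k$, a bit $b$, and a set $T$ with indicator $\mathbf t$, define

$$H_{k,b,T}(\mathbf x)=\min\Big\{1,\ \Big(\sum_e x_e-k\Big)_++\Big(b-4\sum_e(t_e-x_e)_+\Big)_+\Big\}.\tag{1}$$

We require $1\le|T|\le k$ when $b=1$. On the cube, the second term equals $(b-4|T|+4\sum_{e\in T}x_e)_+$, and it vanishes when $b=0$. Thus Eq. (1) has two hidden ReLU units, nonnegative weights, and a saturating output.

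A *two-unit family* is a sequence of ReLU networks $f_n(\mathbf x,\mathbf u)$ with rational weights and integers $k_n$, both constructible in time polynomial in $n$, such that every response of $f_n$ has the form (1) with $k=k_n$. Each $f_n$ is partially monotonic.

**Unique witness search.** An *unambiguous verifier* is a polynomial-time predicate $V(v,\omega)$, with $\omega\in\{0,1\}^n$ and $v\in\{0,1\}^m$, $m=\mathrm{poly}(n)$, that accepts at most one *witness* $\omega$ for each $v$. The class $\mathsf{UP}$ consists of the languages with such verifiers. The class $\mathsf{P/poly}$ consists of those with polynomial-size circuits.

### 3.2 Context-conditioned target

Fix an unambiguous verifier. Let $q$ be the power of two with $n^8\le q<2n^8$, and set

$$d=q^2,\qquad p=n^5/q,\qquad k=2n^6q.\tag{2}$$

The constrained features are indexed by the plane $\mathbb F_q^2$. A context $\mathbf u=(v,R)$ encodes an instance $v$ and polynomials $R_1,\dots,R_n\in\mathbb F_q[X]$ of degree less than $n$. Define

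$$P_{R,\omega}(X)=\sum_{i=1}^n\omega_i\big(R_i(X)+X^{n+i-1}\big),\qquad T_{R,\omega}=\{(\alpha,P_{R,\omega}(\alpha)):\alpha\in\mathbb F_q\}.\tag{3}$$

The coefficients of $X^n,\dots,X^{2n-1}$ spell out $\omega$. The target is

$$f_n(\mathbf x,(v,R))=\begin{cases}H_{k,1,T_{R,\omega}}(\mathbf x),&\text{if $v$ has the witness }\omega,\\ H_{k,0,\emptyset}(\mathbf x),&\text{if $v$ has no witness.}\end{cases}\tag{4}$$

**Prediction task.** Suppose that $v$ has witness $\omega$. Draw $R$ uniformly and $J$ uniformly from $\{1,\dots,n\}$. Let the background $B$ be the union of $J$ independent $p$-random sets. With equal probabilities, set $\mathbf x=B$ or $\mathbf x=B\cup T_{R,\omega}$. The label $f_n(\mathbf x,\mathbf u)$ is binary and, with overwhelming probability, records whether the pattern was added. Write

$$\operatorname{err}_v(g)=\mathbb E\,|g(\mathbf x,\mathbf u)-f_n(\mathbf x,\mathbf u)|.\tag{5}$$

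If the last gate of $g$ is a threshold, this is the misclassification probability.

### 3.3 Pattern extraction

Fix a width $w\ge1$ and put $W=aw$. A *table* $c$ assigns a number to each set of at most $W$ features. A set $A$ is *essential* if $c(A)>c(K)$ for every $K\subsetneq A$. Algorithm 1 replaces each node by a table with few essential sets. It only evaluates gates and compares their values.

**Algorithm 1** Extracting patterns from a model

**Input:** model $g$; context $\mathbf u$; background $B$; width $w$; branching bound $r\ge1$

For each node $j$, in order:

1. If $j$ is the input $x_e$, set $c(A)=\mathbb I[e\in A\cup B]$ for all $|A|\le W$. If $j$ has parents $j_1,j_2,\dots$, set $c(A)=\gamma_j(\widetilde G_{j_1}(A),\widetilde G_{j_2}(A),\dots;\mathbf u)$.
2. While, for some $1\le i\le W$, the family $\mathcal F$ of essential sets of size $i$ has more than $r^i$ members:
   - choose an inclusion-maximal $K$ such that $\mathcal F_K=\{A\in\mathcal F:A\supseteq K\}$ has more than $r^{i-|K|}$ members;
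   - set $c(K)\leftarrow\min_{A\in\mathcal F_K}c(A)$.
3. Store $c_j=c$ and define $\widetilde G_j(\mathbf x)=\max\{c_j(A):A\subseteq\mathbf x,\ |A|\le w\}$.

**Output:** the level $\lambda=c_{\rm out}(\emptyset)$, and the list $\mathcal L$ consisting of all nonempty essential sets of the output table and all essential sets of size greater than $w$ in any stored table

**Theoretical guarantees.** Every binary addition to $B$ that scores above $\lambda$ contains a listed pattern, while a random addition almost always scores at least $\lambda$. A model that detects $T_{R,\omega}$ must therefore list pieces of it more often than chance allows. This predicts parities of $\omega$, from which $\omega$ can be recovered. Appendices A.2–A.4 give the proofs.

## 4 RESULTS AND ANALYSIS

### 4.1 Equivalence with witness search

**Theorem 1 (Cost of conditioning).** *For every unambiguous verifier there is a constant $C$ such that the following hold for all sufficiently large $n$.*

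*(a) A ReLU network constructible in polynomial time computes the score (4) exactly for all $\mathbf x\in[0,1]^d$ and all binary contexts.*

*(b) Let $\varepsilon\in(0,1)$. Every Boolean circuit of size $S$ yields a safely modulated model of arity two, with $O(d)$ nodes and size at most $(Sn\log_2(2/\varepsilon))^C$. This model is uniformly within $\varepsilon$ of $f_n(\cdot,(v,R))$ whenever $v$ has no witness or the circuit finds it.*

*(c) Every safely modulated model $g$ of size $S$ and arity $a$ yields a Boolean circuit of size at most $(Sn)^{Ca}$. This circuit finds the witness of every $v$ that has one and satisfies*

$$\operatorname{err}_v(g)\le\frac12-\frac2n.$$

**Theorem 2 (Characterization).** *Every two-unit family has safely modulated approximations of polynomial size, bounded arity, and uniform error at most $1/3$ if and only if $\mathsf{UP}\subseteq\mathsf{P/poly}$.*

A complexity assumption is thus necessary for a superpolynomial lower bound on these families, and Theorem 2 identifies the weakest one that suffices. A sorted prime factorization is unique and can be checked in polynomial time (Agrawal et al., 2004). Hence small accurate models for one explicit two-unit family would give polynomial-size factoring circuits.

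### 4.2 Average-case prediction

**Theorem 3 (Chance-level accuracy).** *Let $h_n:\{0,1\}^n\to\{0,1\}^m$ be injective and computable in polynomial time. Suppose that no circuit of size at most $s(n)$ inverts $h_n$ on at least a $1/n$ fraction of inputs. Use the verifier $h_n(\omega)=v$ and the task of Section 3.2 with uniform $\omega$. For large $n$, every safely modulated model with $(Sn)^{Ca}\le s(n)$ has mean absolute error at least $1/2-3/n$.*

The task is efficiently samplable, and the network of Theorem 1(a) solves it with zero error and no monotonicity violations. If $s(n)=2^{n^c}$, a model of bounded arity needs size $\exp(\Omega(d^{c/16}))$ to reach 51% accuracy.

### 4.3 Scope

**One unit is easy.** Suppose that every response of a polynomial-size ReLU network is $\min\{1,(\boldsymbol\theta^\top\mathbf x-\theta_0)_+\}$, with $\boldsymbol\theta\ge0$ and integer parameters of polynomial bit length. An encoder can evaluate the network at $\mathbf 0$ and $\mathbf 1$ to detect a constant response. Otherwise, bisection along the diagonal finds a point with value in $[1/3,2/3]$, and sufficiently small finite differences recover the parameters exactly. The difficulty therefore begins with the second unit.

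**Limitations.** The lower bound does not cover models that apply order-reversing operations to $\mathbf x$ and establish monotonicity by other means. The network of Theorem 1(a) is such a model. The hard distribution correlates $\mathbf x$ with $\mathbf u$. Finally, the results are asymptotic and do not predict performance with a handful of constrained features.

## 5 CONCLUSION

A small network for the whole score and a small monotonic network for each context do not combine into a small safely modulated model, unless $\mathsf{UP}\subseteq\mathsf{P/poly}$. The obstruction appears with two hidden units and survives arbitrary depth and arbitrary context-dependent gates of bounded arity. It remains open whether a similar separation holds when the constrained features are uniform and independent of the context.

## A THEORETICAL GUARANTEES AND PROOFS

The proofs use two published algorithms.

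**List decoding** (Guruswami & Sudan, 1999). Given $M$ distinct points of $\mathbb F_q^2$ and integers $D\ge1$ and $t>\sqrt{DM}$, one can list all polynomials of degree at most $D$ whose graphs contain at least $t$ of the points, in deterministic time polynomial in $M$ and $q$.

**Parity decoding** (Goldreich & Levin, 1989). Suppose that a randomized predictor returns $\langle\rho,\omega\rangle\bmod 2$ with probability at least $1/2+\eta$ for uniform $\rho\in\mathbb F_2^n$. With $\mathrm{poly}(n/\eta)$ time and calls to the predictor, one can produce a list that contains $\omega$ with probability at least $1/2$.

### A.1 Real-valued architectures

**Proposition 1 (Order-preserving discretization).** *Consider a network with at most $s$ nodes and arity $a\le s$, whose gates map $[-2^s,2^s]^a$ into $[-2^s,2^s]$. Suppose that each gate is nondecreasing and $2^s$-Lipschitz in the maximum norm for every context. Suppose also that circuits of size $\mathrm{poly}(s,\beta)$ evaluate it from $\mathbf u$ and its arguments to $\beta$ binary places. Then the network is uniformly within $\varepsilon\in(0,1)$ of a safely modulated model of arity $a$ and size $\mathrm{poly}(s,\log(2/\varepsilon))$.*

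*Proof.* Use a grid of dyadic spacing $\delta\le1$. Evaluate each gate at grid points with error at most $\eta$, the largest power of two not exceeding $\delta^22^{-s}/(2a)$. Add $2\eta/\delta$ times the sum of the arguments. Increasing an argument by one grid step adds $2\eta$, which compensates for both evaluation errors, so the result is nondecreasing. Rounding down and clipping preserve this property.

Each gate changes by at most $3\delta$. The output therefore changes by at most $3\delta s2^{s^2}$, which is below $\varepsilon$ for some $\delta$ with $\log(1/\delta)=O(s^2+\log(2/\varepsilon))$. □

Nonnegative weighted sums, minima, and maxima split into binary gates. The modulated CMRSN bases are unary gates. An ordered Bernstein tensor is evaluated by de Casteljau's algorithm, which repeatedly replaces adjacent coefficients $y\le y'$ by $(1-t)y+ty'$ and preserves the ordering of the tensor. This operation agrees with the nondecreasing ternary gate

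$$(t,y,y')\mapsto(1-\bar t)\min\{y,y'\}+\bar t\,y',\qquad \bar t=\min\{1,(t)_+\}.$$

Degree one gives multilinear lattices, and the ordered coefficients may depend on context. Proposition 1 therefore covers these architectures with ordinary neural encoders, provided that parameters have polynomial bit length and all intermediate values, including reciprocal scales, are bounded by $2^{\mathrm{poly}(s)}$.

### A.2 Pattern extraction

**Lemma 1 (Spread families).** *Let $\mathcal P$ be a nonempty family of sets of a common size at most $W$. Suppose that every set $D$ is contained in at most an $r^{-|D|}$ fraction of its members. If $\ell$ is a positive integer and $r\ge W\ell/p$, then a $p$-random set contains no member of $\mathcal P$ with probability at most $2^{-\ell/2}$.*

*Proof.* Let $Y$ count the members contained in a $p'$-random set, where $p'=p/\ell$. For independent uniform $A,A'\in\mathcal P$,

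$$\frac{\mathbb EY^2}{(\mathbb EY)^2}=\mathbb E\,(p')^{-|A\cap A'|}\le\mathbb E_A\sum_{D\subseteq A}(p')^{-|D|}\,\mathbb P(D\subseteq A')\le\Big(1+\frac1{p'r}\Big)^W\le\mathrm e.$$

By Cauchy–Schwarz, $\mathbb P(Y>0)\ge1/\mathrm e$. A $p$-random set can be coupled to contain $\ell$ independent $p'$-random sets, and $(1-1/\mathrm e)^\ell\le2^{-\ell/2}$. □

**Lemma 2 (Extraction).** *Let $g$ have size $S$ and arity $a$. Fix $\mathbf u$ and $B$, and write $G(\mathbf x)=g(B\cup\mathbf x,\mathbf u)$ for binary $\mathbf x$. Put $W=aw$ and $N=(d+1)^W$, and let $\ell$ be a positive integer with $r\ge W\ell/p$. Algorithm 1 uses $\mathrm{poly}(S,N)$ operations, and its output has the following properties.*

*(i) A $p$-random set $Z$ satisfies $\mathbb P(G(Z)<\lambda)\le SN^22^{-\ell/2}$.*

*(ii) Every $\mathbf x$ with $G(\mathbf x)>\lambda$ contains a member of $\mathcal L$.*

*(iii) The list $\mathcal L$ has at most $r^i$ members of size $i$ for $1\le i\le w$, at most $Sr^i$ for $w<i\le W$, and no others.*

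*Proof.* For a table $c$, put $c^*(\mathbf x)=\max\{c(A):A\subseteq\mathbf x,\ |A|\le W\}$. An inclusion-minimal maximizer is essential. Let $G_j(\mathbf x)$ be the value of node $j$ on input $B\cup\mathbf x$. Input nodes require no updates and satisfy $\widetilde G_j=G_j$. The initial table of a gate satisfies

$$c^*(\mathbf x)=\gamma_j(\widetilde G_{j_1}(\mathbf x),\widetilde G_{j_2}(\mathbf x),\dots;\mathbf u).\tag{6}$$

Monotonicity gives "$\le$". For "$\ge$", take the union of maximizing sets for the parents, which has at most $aw$ elements.

*Termination.* In Step 2, the empty set qualifies as $K$, and no set of size at least $i$ does. The chosen $K$ is thus a proper subset of every member of $\mathcal F_K$. These members are essential, so the update strictly increases $c(K)$. A table has at most $N$ entries, each of which remains among its at most $N$ initial values. There are at most $N^2$ updates per node. This proves the running time, and the stopping condition gives (iii).

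*Random inputs.* By maximality of $K$, every nonempty $D$ disjoint from $K$ satisfies

$$|\mathcal F_{K\cup D}|\le r^{i-|K|-|D|}<r^{-|D|}|\mathcal F_K|.$$

Lemma 1 therefore applies to $\{A\setminus K:A\in\mathcal F_K\}$. If $Z$ contains one of these sets, the update leaves $c^*(Z)$ unchanged. Indeed, either $K\not\subseteq Z$, or $Z$ contains a set $A$ whose value is at least the new $c(K)$.

The algorithm does not depend on $Z$. Except with probability $SN^22^{-\ell/2}$, no update at any node changes $c^*(Z)$. In that event, Eq. (6) and induction give $\widetilde G_j(Z)\le c_j^*(Z)\le G_j(Z)$ for every $j$. At the output, $\lambda\le\widetilde G_{\rm out}(Z)\le G(Z)$, which proves (i).

*Inputs without listed patterns.* Suppose that $\mathbf x$ contains no member of $\mathcal L$. At every node, $c_j^*(\mathbf x)$ is then attained on a set of size at most $w$, so it equals $\widetilde G_j(\mathbf x)$. Updates only increase tables. Thus Eq. (6) and induction give $\widetilde G_j(\mathbf x)\ge G_j(\mathbf x)$. At the output, the maximum is attained on the empty set. Hence $G(\mathbf x)\le\lambda$, which proves (ii). □

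### A.3 Equivalence with witness search

*Proof of Theorem 1(a).* Define a decoder that receives $\mathbf u$ and a set $\mathbf z$. It returns $(b,T)=(1,T_{R,\omega})$ if $|\mathbf z|\le2k+2$ and $v$ has a witness $\omega$ with $T_{R,\omega}\subseteq\mathbf z$. Otherwise it returns $(0,\emptyset)$.

The decoder runs in polynomial time. Since $2n(2k+2)\le10n^7q<q^2$, list decoding finds all polynomials of degree at most $2n$ whose graphs lie in $\mathbf z$. From each, the decoder reads a candidate $\omega$ and checks $V(v,\omega)$ and Eq. (3).

Take any $\theta\in[1/2,3/4]$ and run the decoder on $\mathbf z=\{e:x_e>\theta\}$. We claim that $H_{k,b,T}(\mathbf x)=f_n(\mathbf x,\mathbf u)$. If $\sum_ex_e\ge k+1$, both sides equal one. Otherwise $|\mathbf z|\le2k+2$. The claim is then immediate if $b=1$ or $v$ has no witness. In the remaining case, some $e\in T_{R,\omega}$ has $x_e\le3/4$, so the second unit vanishes on both sides.

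A standard median construction removes the discontinuous threshold. Divide $[1/2,3/4]$ into $2d+1$ equal intervals. For each interval, replace the threshold by a ReLU ramp across it, simulate the decoder circuit by ReLU units, and evaluate Eq. (1). This copy is exact whenever no coordinate of $\mathbf x$ lies in the interior of its interval. At least $d+1$ copies are exact, so their median equals $f_n$. A sorting network computes the median with polynomially many ReLU units. □

*Proof of Theorem 1(b).* The encoder runs the given circuit and verifies its answer $\omega$. It sets $(b,T)=(1,T_{R,\omega})$ on acceptance and $(0,\emptyset)$ otherwise. The function $-(t_e-x_e)_+=\min\{0,x_e-t_e\}$ is nondecreasing in $x_e$. Hence Eq. (1) consists of $O(d)$ order-preserving gates of arity at most two, which are exact in fixed-point arithmetic with sufficient range and saturation. The response is $5d$-Lipschitz in the maximum norm, so $O(\log(d/\varepsilon))$ bits suffice. □

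*Proof of Theorem 1(c).* Let $w$ be the least positive integer with $n^w\ge S$, and put $W=aw$. Then $n^W\le(Sn)^a$. If $W>n$, exhaustive search over the $2^n\le n^W$ candidates meets the size bound. Assume from now on that $W\le n$, and put $N=(d+1)^W$.

Fix an instance $v$ with witness $\omega$ and $\operatorname{err}_v(g)\le1/2-2/n$. Write $T=T_{R,\omega}$ and suppress the context in $g$ and $f_n$.

**Step 1: The pattern can outscore additional noise.** Let $\bar g$ be $g$ clipped to $[0,1]$, which does not increase the error. We always have $f_n(B\cup T)=1$. Given $J$, the features of $B$ are independent, each with probability at most $np\le n^{-2}$. The Chernoff bound gives

$$\mathbb P(f_n(B)\ne0)\le\mathbb P(T\subseteq B)+\mathbb P(|B|>k)\le n^{-2q}+\mathrm e^{-n^6q/3}\le1/n.$$

Consequently,

$$1-4/n\ge2\operatorname{err}_v(g)\ge1-\mathbb E\bar g(B\cup T)+\mathbb E\bar g(B)-1/n,$$

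so $\mathbb E\bar g(B\cup T)-\mathbb E\bar g(B)\ge3/n$.

Let $Z$ be an independent $p$-random set. Adding $Z$ replaces $J$ by $J+1$, and telescoping over $J$ gives $\mathbb E\bar g(B\cup Z)-\mathbb E\bar g(B)\le1/n$. Since $\bar g$ takes values in $[0,1]$,

$$\mathbb P\big(g(B\cup T)>g(B\cup Z)\big)\ge2/n.\tag{7}$$

**Step 2: The list predicts part of the pattern.** Apply Lemma 2 with $\ell=n^2$ and $r=q/n^2\ge W\ell/p$. The list $\mathcal L$ is computed from $v$, $R$, and $B$, without knowledge of $\omega$. As $SN^2=2^{O(n\log n)}$, the probability in Lemma 2(i) is at most $1/(2n)$ for large $n$.

The event in Eq. (7) implies that $G(Z)<\lambda$ or $G(T)>\lambda$. By Lemma 2(ii), $T$ therefore contains a member of $\mathcal L$ with probability at least $3/(2n)$. By Lemma 2(iii), we always have

$$\sum_{A\in\mathcal L}q^{-|A|}\le\sum_{i\ge1}n^{-2i}+n^w\sum_{i>w}n^{-2i}\le\frac4{n^2}\le\frac1{2n}.$$

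Let $\mathcal A$ consist of the nonempty sets of at most $W$ points with distinct first coordinates. Every member of $\mathcal L$ contained in $T$ belongs to $\mathcal A$, so

$$\sum_{A\in\mathcal A}\mathbb E\Big[\mathbb I[A\in\mathcal L]\big(\mathbb I[A\subseteq T]-q^{-|A|}\big)\Big]\ge\frac1n.\tag{8}$$

Since $|\mathcal A|\le N$, some fixed $A=\{(\alpha_\nu,\beta_\nu):1\le\nu\le j\}$ contributes at least $1/(nN)$.

**Step 3: The list predicts a parity.** Identify the additive group of $\mathbb F_q$ with a binary vector space with its standard inner product. Orthogonality of characters gives

$$\mathbb I[A\subseteq T]-q^{-j}=q^{-j}\sum_{\xi\in\mathbb F_q^j\setminus\{0\}}(-1)^{\sum_\nu\langle\xi_\nu,\,P_{R,\omega}(\alpha_\nu)+\beta_\nu\rangle}.$$

Modulo two, the exponent equals $\langle\rho(R),\omega\rangle+\sigma$, where

$$\rho_i(R)=\sum_\nu\big\langle\xi_\nu,\ R_i(\alpha_\nu)+\alpha_\nu^{n+i-1}\big\rangle,\qquad\sigma=\sum_\nu\langle\xi_\nu,\beta_\nu\rangle.$$

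By averaging, there are a fixed $\xi\ne0$ and a fixed value of $J$ for which

$$\mathbb E\Big[\mathbb I[A\in\mathcal L]\,(-1)^{\langle\rho(R),\omega\rangle+\sigma}\ \Big|\ J\Big]\ge\frac1{nN}.\tag{9}$$

Because $j\le n$, evaluation at $\alpha_1,\dots,\alpha_j$ maps the polynomials of degree less than $n$ onto $\mathbb F_q^j$. Thus $\rho_i$ is a nonconstant affine function of the bits of $R_i$. It follows that $\rho(R)$ is uniform on $\mathbb F_2^n$. Moreover, $R$ can be sampled conditional on $\rho(R)$ by solving one linear equation for each $i$.

Define a predictor as follows. On input $\rho$, sample $R$ conditional on $\rho(R)=\rho$, sample $B$ given $J$, and compute $\mathcal L$. Return $\sigma$ if $A\in\mathcal L$, and a random bit otherwise. By Eq. (9), the predictor returns $\langle\rho,\omega\rangle$ with probability at least $1/2+1/(2nN)$ for uniform $\rho$.

**Step 4: Recovering the witness.** Run parity decoding for every triple $(A,\xi,J)$ and test all candidates with $V$. There are at most $nNq^W$ triples, and $Nq^W\le n^{25W}\le(Sn)^{25a}$. The total time is $(Sn)^{O(a)}$, and the witness is found with probability at least $1/2$.

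After $m+1$ repetitions, the failure probability is less than $2^{-m}$. A union bound over instances gives one choice of random bits that works for every $v$ satisfying the hypothesis. Fixing these bits and the description of $g$ yields the required circuit. □

### A.4 Characterization and average-case prediction

*Proof of Theorem 2.* Suppose that the approximations exist. After padding, any language in $\mathsf{UP}$ has an unambiguous verifier with $m=n$. By Theorem 1(a), its scores form a two-unit family. Uniform error at most $1/3$ meets the hypothesis of Theorem 1(c) for large $n$. Running the resulting circuit and verifying its output decides the language with polynomial size.

Conversely, assume $\mathsf{UP}\subseteq\mathsf{P/poly}$ and take any two-unit family. On sets $\mathbf z$ with $|\mathbf z|\le k_n$, the response (1) equals $b\,\mathbb I[T\subseteq\mathbf z]$. Consider the polynomial-time conditions

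$$|\mathbf z|\le k_n,\qquad f_n(\mathbf z,\mathbf u)=1,\qquad f_n(\mathbf z\setminus\{e\},\mathbf u)=0\quad\text{for all }e\in\mathbf z.$$

They have the unique solution $T$ if $b=1$, and no solution if $b=0$. Hence $\{(1^n,\mathbf u,e):b=1,\ e\in T\}$ belongs to $\mathsf{UP}$. Its polynomial-size circuits compute $b$ and, when $b=1$, the set $T$. Using them as the encoder in the proof of Theorem 1(b) gives the approximations. □

*Proof of Theorem 3.* The verifier is unambiguous because $h_n$ is injective. The circuit of Theorem 1(c) has size at most $s(n)$, so fewer than a $1/n$ fraction of inputs $\omega$ satisfy $\operatorname{err}_{h_n(\omega)}(g)\le1/2-2/n$. The mean error is therefore at least $(1-1/n)(1/2-2/n)\ge1/2-3/n$. □
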